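# Strip-Packing Few and Wide Rectangles with an Arbitrarily Small Additive Error

Claude

*Autonomous unpublished manuscript*

We study the "few and wide" case of strip-packing, introduced by Kenyon and Rémila: heights are at most 1, and there is a bounded number of distinct widths, all bounded below by a constant. For every fixed $\delta>0$, a packing of height at most $\mathrm{Opt}+\delta$ can be found in polynomial time, even when multiplicities are written in binary. The reason is that some such packing consists of a bounded number of columns, however long the list. This bound comes from a compactness argument and is not explicit. With binary multiplicities, the exact problem is PSPACE-complete, already for a fixed number of rectangle types of fixed widths.

*Key words.* Cutting-stock, strip-packing, additive approximation scheme, multiprocessor tasks.

## 1. Introduction.

**1.1. Results.** In strip-packing, a list $L$ of rectangles with sides in $(0,1]$ must be placed, without overlap or rotation, in a strip of width 1. We write $\mathrm{Opt}(L)$ for the least possible height. The approximation scheme of Kenyon and Rémila (2000) reduces the problem to the following special case.

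DEFINITION 1. A list is *$(m,\varepsilon')$-few and wide* if it has at most $m$ distinct widths, all at least $\varepsilon'$. The heights are arbitrary in $(0,1]$.

A list is given by its *types*, that is, by triples (width, height, multiplicity) written in binary, and $|L|$ is the length of this description. An explicit list is the case where all multiplicities are 1. A packing may be described by columns, with the number of rectangles of each type in each column.

Kenyon and Rémila pack a few and wide list by rounding a linear program, within $2m+1$ of its value. We ask how much of this error is needed when it is measured against the true optimum. A comparison with the linear program cannot make it vanish: three rectangles of size $\frac12\times1$ have fractional height $3/2$ and optimal height 2. Our main result is that it can nevertheless be made as small as we like.

THEOREM 1. *For all $m$, $\varepsilon'>0$ and $\delta>0$, there is an algorithm $A$ which packs every $(m,\varepsilon')$-few and wide list $L$ in height*

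$$A(L)\le \mathrm{Opt}(L)+\delta .$$

*Its running time is at most $C|L|^c$, where $c$ is an absolute constant and $C$ depends only on $m$, $\varepsilon'$ and $\delta$.*

The algorithm is explicit except for one integer parameter $K$. We prove that every large enough $K$ works, but we obtain no bound on $K$, and hence none on $C$. The same algorithm applies to scheduling.

COROLLARY 1. *Fix $\delta>0$ and the number of processors. Suppose that each task has a processing time and a family of processor sets, on any one of which it may run without interruption. A schedule of makespan at most $\mathrm{Opt}+\delta p_{\max}$ can be found in polynomial time, where $p_{\max}$ is the largest processing time.*

Our second result shows that Theorem 1 fails for $\delta=0$, and fails for narrow rectangles, unless P = PSPACE.

THEOREM 2. *There are constants $m$, $\varepsilon'>0$ and $\delta_0>0$ such that the following holds for lists with at most $m$ types and binary multiplicities.*

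(i) *For widths at least $\varepsilon'$, deciding whether $\mathrm{Opt}(L)\le H$ is PSPACE-complete, even if the widths come from a fixed finite set.*

(ii) *For unrestricted widths, approximating $\mathrm{Opt}(L)$ within an additive error $\delta_0$ is PSPACE-hard.*

The bound on the number of widths is needed too. With unit heights and widths in $(1/4,1/2)$, an error smaller than 1 would solve 3-Partition.

For arbitrary lists, Jansen and Solis-Oba (2009) obtained height $(1+\varepsilon)\mathrm{Opt}+1$, and Sviridenko (2012) obtained $\mathrm{Opt}+O(\sqrt{\mathrm{Opt}\log \mathrm{Opt}})$. For $k$ types of unrestricted width, Price (2014) obtained $\mathrm{Opt}+k-1$, and Bloch-Hansen et al. (2022) obtained $\mathrm{Opt}+3/2+\varepsilon$ when $k=3$. For tasks on a fixed number of processors, there are schemes with error $\varepsilon\,\mathrm{Opt}$ (Amoura et al. 2002, Jansen and Porkolab 2002). None of these bounds makes the error a small fraction of the largest height when the optimum is large. The closest result that we know is the additive scheme of Buchem et al. (2021) for any number of identical machines, which is the case of a single width.

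On the negative side, Henning et al. (2020) proved strong NP-hardness for contiguous tasks on four processors. Thus no algorithm for Theorem 1 is polynomial in both $|L|$ and $1/\delta$, unless P = NP. Theorem 2 contrasts with bin-packing, which is solvable exactly in polynomial time for any fixed number of types (Goemans and Rothvoss 2020).

**1.2. Methods.** The packing of Kenyon and Rémila is a pile of independent layers, and space is lost at the top of each. We allow a column to continue from one layer into the next. The main step (Theorem 3) shows that a bounded number of such layers suffices to come within $\delta$ of the optimum. The layers are then filled by a mixed integer program that follows the idea of Buchem et al. (2021).

To prove Theorem 3, we take a sequence of counterexamples and use the packing of *one* of them as a template for later ones. Each column of the template contains a whole number of rectangles, and this must remain nearly true when a later list is poured into it. Modulo 1, the rectangle counts split into a part of bounded variation, which can be copied, and an equidistributed part, which can be adjusted at will. This splitting is in the spirit of the factorization theorem of Green and Tao (2012), although we need only Weyl's criterion. When the heights are too varied for counting to be useful, they are varied enough to fill any tall column almost exactly.

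For Theorem 2, we store counters in the vertical offsets between columns, much as timed automata store them in clock differences (Alur and Dill 1994). Information is encoded in small perturbations of side lengths, as in Pak and Yang (2013).

## 2. The algorithm.

**2.1. Definitions.** A *lane system* consists of $p$ lanes and a family of sets of lanes, called *patterns*. The family contains all singletons and is closed under taking subsets. An *item* has a height in $(0,1]$ and a nonempty set of permitted lanes.

A *schedule* gives each item of height $h$ a permitted lane and an interval $[y,y+h)$ of *levels*, with $y\ge0$. Items in the same lane must have disjoint intervals, and the lanes occupied at any level must form a pattern. We again write $\mathrm{Opt}(L)$ for the least height of a schedule.

A *plan* with $r$ *layers* is a sequence $(C_1,t_1),\dots,(C_r,t_r)$ of patterns and thicknesses $t_j\ge0$. Its height is $\sum_jt_j$. A *column* is a lane together with a maximal set of consecutive layers whose patterns contain that lane. Its *capacity* is the total thickness of these layers.

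An *assignment* sends each item to a column in a permitted lane. The *load* of a column is the total height of its items, and the *overflow* is the sum over all columns of $\max(0,\text{load}-\text{capacity})$. Let $\mathrm{Opt}_K(L)$ be the least height of a plan with at most $K$ layers that has an assignment without overflow.

LEMMA 1. *A plan of height $H$ with an assignment of overflow $v$ yields a plan with the same patterns, height $H+v$ and no overflow. It therefore yields a schedule of height at most $H+v$.*

PROOF. For each overflowing column, thicken one of its layers by the excess. Then stack the items of each column from its bottom. □

The following theorem is proved in §3.

THEOREM 3. *For all $p$ and $\delta>0$ there is a $K$ such that $\mathrm{Opt}_K(L)\le\mathrm{Opt}(L)+\delta$ for every lane system with at most $p$ lanes and every list $L$ of items.*

**2.2. From strip-packing to lanes.**

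LEMMA 2. *Packing an $(m,\varepsilon')$-few and wide list is equivalent to scheduling it in a lane system with at most $m(m+1)^{1/\varepsilon'}$ lanes.*

PROOF. Slide the rectangles of a packing as far left as possible, in order of increasing abscissa. Each abscissa becomes a sum of at most $1/\varepsilon'$ widths. Take as lanes the intervals $[x,x+w]\subseteq[0,1]$, where $x$ is such a sum and $w$ is one of the widths. A pattern is a set of lanes with disjoint interiors, and a rectangle is permitted in the lanes of its own width. □

**2.3. From fractional to integral assignments.** In a *fractional assignment*, column $b$ receives an amount $x_{ib}\ge0$ of type $i$, and $\sum_bx_{ib}$ is the multiplicity of that type. If type $i$ has height $h_i$, the *count* of the column is $c_b=\sum_ix_{ib}$ and its load is $\ell_b=\sum_ih_ix_{ib}$.

LEMMA 3. *Suppose that some items are fractionally assigned to at most $q$ columns, each permitted for all of them. Let $k_b\ge\lfloor c_b\rfloor$ be integers whose sum is the number of items. Let $h\in[0,1]$, and let $\Delta$ be the sum of the $4q$ largest distances from the height of an item to $h$. One can find in polynomial time an integral assignment whose loads $\ell'_b$ satisfy*

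$$\sum_b|\ell'_b-\ell_b|\le\sum_b|k_b-c_b|+2\Delta .$$

PROOF. Move to a vertex of the polytope of fractional assignments with the same counts and loads. The number of positive entries exceeds the number of types by at most $2q$. So at most $2q$ types use several columns, and these types have at most $4q$ positive entries.

Keep $\lfloor x_{ib}\rfloor$ items of type $i$ in column $b$. This column then has at most $\lfloor c_b\rfloor\le k_b$ items, and at most $4q$ items are left over in all. Distribute them so that the counts become $k_b$.

Write each height as $h+(h_i-h)$. The first terms change the load of $b$ by $h(k_b-c_b)$. The second terms matter only for the leftover items, each of which contributes at most $2|h_i-h|$ to the sum. □

**2.4. The overall algorithm.**

*Parameters:* an integer $K\ge p$. We set $q=pK$ and $\eta=1/(8q^2K)$.

*Input:* a list $L$ of items.

(1) Put two items in the same *group* if they have the same permitted lanes and their heights lie in the same interval $(j\eta,(j+1)\eta]$.

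(2) For each sequence of at most $K$ patterns, solve the following mixed integer program, and keep the best solution. Minimize $\sum_jt_j$ over all thicknesses and fractional assignments such that no load exceeds its capacity, and such that the count of each group in each column is an integer.

(3) Move to a vertex of the polytope of fractional assignments with the same group counts and the same column loads.

(4) Apply Lemma 3, with $k_b=c_b$, to each group whose assignment is not integral.

(5) Remove the overflow by Lemma 1.

## 3. The analysis.

We first compare the algorithm with $\mathrm{Opt}_K$. The rest of the section compares $\mathrm{Opt}_K$ with $\mathrm{Opt}$.

LEMMA 4. *The algorithm produces a schedule of height at most $\mathrm{Opt}_K(L)+1/K$, in time $g(p,K)|L|^c$ for some computable function $g$.*

PROOF. There are at most $q$ columns and $2^p/\eta$ groups. So the number of programs in Step (2), and their number of integer variables, are bounded in terms of $p$ and $K$. A mixed integer program with $k$ integer variables can be solved in time polynomial in its size, multiplied by a computable function of $k$ (Lenstra 1983, Kannan 1987). The best value found is at most $\mathrm{Opt}_K(L)$.

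The assignments of one group with prescribed integer counts form a transportation polytope, whose vertices are integral. If a group is not assigned integrally, its assignment can therefore be perturbed in two opposite directions within this polytope. If more than $q$ groups had this property after Step (3), a nonzero combination of their perturbations would preserve all column loads. This is impossible at a vertex.

Thus Step (4) treats at most $q$ groups. Each creates an overflow of at most $8q\eta$, for a total of at most $1/K$. □

**3.1. Two kinds of lanes.** An *$\eta$-kit* is a set of items whose subset sums of heights come within $\eta$ of every point of some interval of length 1.

DEFINITION 2. Let $(J_n)$ be a sequence of finite sets of items.

The sequence is *fluid* if, for all $\eta>0$ and $r$, there is a $B$ such that for all large $n$ the set $J_n$ contains $r$ disjoint $\eta$-kits, each of total height at most $B$.

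It is *clustered* if, for every $\gamma>0$, the sets $J_n$ can be partitioned into a fixed number of possibly empty *classes*, with fixed *centers* in $[0,1]$, so that the following holds. For each fixed $s$, the $s$ largest distances from the height of an item to the center of its class add up to at most $\gamma+o(1)$ as $n\to\infty$.

Both properties pass to subsequences. In a fluid sequence the total height tends to infinity, since a $\frac14$-kit has total height at least $\frac12$.

LEMMA 5. *Every sequence $(J_n)$ has a subsequence that is fluid or clustered.*

PROOF. Add $n$ dummy items of height 0 to $J_n$. They can be discarded from kits and classes at the end.

Disjoint pairs of items form an $\eta$-kit if their height differences are at most $\eta$ and add up to at least 1: start with the shorter item of each pair, and exchange one pair at a time. To prove fluidity, it is thus enough to find, for given $\eta$ and $R$ and all large $n$, a bounded number of disjoint pairs whose differences are at most $\eta$ and add up to at least $R$.

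Pass to a subsequence along which the number of heights in each rational open interval has a limit, finite or infinite. Call $a\in[0,1]$ *heavy* if this limit is infinite for every such interval containing $a$. The set $A$ of heavy points contains 0. If $A$ is infinite, it contains points $a<a'<a+\eta/2$. Pairing items near $a$ with items near $a'$ proves fluidity.

Suppose that $A$ is finite. Order the items by nonincreasing distance from their height to $A$. Pass to a subsequence along which the height of the $k$th item tends to a limit $a_k$, for every $k$, and let $d_k=\operatorname{dist}(a_k,A)$. By compactness, only boundedly many heights lie outside any given neighborhood of $A$. Hence $d_k$ decreases to 0.

If $\sum_kd_k=\infty$, choose $k_1\le k_2$ with $d_{k_1}<\eta/2$ and $\sum_{k=k_1}^{k_2}d_k\ge2R$. For each $k$ in this range, pair the $k$th item with a new item whose height is within $d_{k_2}/4$ of the heavy point nearest to $a_k$. For large $n$, such items exist and the difference of the pair lies in $[d_k/2,2d_k]$. The sequence is fluid.

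If $\sum_kd_k<\infty$, then given $\gamma$, choose $k_0$ with $\sum_{k>k_0}d_k\le\gamma$. For $k\le k_0$, make the $k$th item a class by itself, with center $a_k$. Classify the other items by their nearest heavy point. This shows that the sequence is clustered. □

LEMMA 6. *Let $\eta\le1$. Suppose that a set of items contains $q$ disjoint $\eta$-kits, each of total height at most $B$. Consider $q$ columns whose capacities all exceed $q(B+1)$ and add up to the total height of the items. Then there is an assignment with overflow at most $2q\eta$.*

PROOF. Fill the columns $b=1,\dots,q-1$ in turn. Let $[a,a+1]$ be the interval of the $b$th kit, so that $0\le a+1\le B+1$. Add items that belong to no kit until the free capacity lies in $[a,a+1]$. Then add a subset of the kit that brings the load within $\eta$ of the capacity.

The items outside the kits do not run out. If they did, the unassigned items would have total height at most $qB$, whereas this total is at least the capacity of the last column minus $q\eta$.

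Put all remaining items in the last column. Its load is within $q\eta$ of its capacity. □

**3.2. Copying a partition.** For $y\in\mathbb R^d$, let $|y|$ be the $\ell_1$ norm, and let $\|y\|$ be the distance from $y$ to $\mathbb Z^d$ in that norm. The order of the quantifiers in the next lemma is essential: the error does not depend on the number $r$ of parts.

LEMMA 7. *Let each $\Omega_n$ be a finite union of bounded intervals, let $f_n:\Omega_n\to\mathbb R^d$ be step functions, and let $0<\xi\le1$. There is a subsequence with the following property. Take any index $n_0$ in it and any partition of $\Omega_{n_0}$ into intervals $E_1,\dots,E_r$. There is a $\beta>0$ such that, for all large $n$ in the subsequence, some functions $\varphi_1,\dots,\varphi_r\ge\beta$ on $\Omega_n$ satisfy $\sum_j\varphi_j=1$ and*

$$\sum_{j=1}^r\Big\|\int\varphi_jf_n-\int_{E_j}f_{n_0}\Big\|\le\xi .$$

PROOF. Pass to a subsequence along which, for every $\chi\in\mathbb Z^d$, the quantity $\int|\chi\cdot f_n|$ is bounded or tends to infinity. Let $\Lambda$ be the set of $\chi$ for which it is bounded. Then $\Lambda=\mathbb Z^d\cap\operatorname{span}\Lambda$.

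Let $V=\Lambda^\perp$, and write $f_n=g_n+v_n$ with $g_n\in\operatorname{span}\Lambda$ and $v_n\in V$. We have $\int|g_n|\le B$ for some constant $B\ge1$. Since $V$ is rational, its image $G$ in $\mathbb R^d/\mathbb Z^d$ is a compact subgroup. The characters that are trivial on $G$ are exactly the elements of $\Lambda$.

*The equidistributed part.* We claim that for all $\kappa,\tau>0$ and all large $n$, every $y\in V$ satisfies $\|\int\psi v_n-y\|\le\tau$ for some function $\psi$ with $|\psi|\le\kappa$.

This is clear if $V=\{0\}$. Otherwise, enumerate $\mathbb Z^d\setminus\Lambda$ as $\chi_1,\chi_2,\dots$, take independent uniform variables $s_k\in[0,1]$, and put

$$\psi=\kappa\sum_k2^{-k}s_k\operatorname{sign}(\chi_k\cdot v_n).$$

Averaging over $s_k$ first gives

$$\Big|\mathbb E\exp\Big(2\pi i\,\chi_k\cdot\int\psi v_n\Big)\Big|\le\frac{2^k}{\pi\kappa\int|\chi_k\cdot v_n|}\longrightarrow0 .$$

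By Weyl's criterion, the law of $\int\psi v_n$ modulo $\mathbb Z^d$ converges to the uniform measure on $G$. Covering $G$ by finitely many balls of radius $\tau/2$ proves the claim.

*The bounded part.* Let $\rho=\xi/15$ and $\theta=\rho/B$. Partition $\operatorname{span}\Lambda$ into finitely many cones $Q_a$, with unit vectors $e_a$ such that $\big|y-|y|e_a\big|\le\theta|y|$ on $Q_a$. Let $\Omega_{n,a}$ be the set where $g_n\in Q_a$, and let $\mu_{n,a}=\int_{\Omega_{n,a}}|g_n|$. Pass to a subsequence in which any two indices $n,n'$ satisfy

$$\sum_a|\mu_{n,a}-\mu_{n',a}|\le\rho,\qquad\Big\|\int f_n-\int f_{n'}\Big\|\le\rho. \tag{1}$$

Now let $n_0$ and $E_1,\dots,E_r$ be given. Choose $\lambda_{ja}\ge0$ with $\sum_j\lambda_{ja}=1$ and

$$\lambda_{ja}\,\mu_{n_0,a}=\int_{E_j\cap\Omega_{n_0,a}}|g_{n_0}|.$$

Define $\varphi'_j=(1-\theta)\lambda_{ja}+\theta/r$ on $\Omega_{n,a}$. Then

$$\sum_j\Big|\int\varphi'_jg_n-\int_{E_j}g_{n_0}\Big|\le5\rho .$$

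Indeed, replacing $\varphi'_j$ by $\lambda_{ja}$ costs at most $2\theta B=2\rho$. Replacing $g$ by $|g|e_a$ costs at most $\rho$ for each of $n$ and $n_0$. What remains is at most $\rho$ by (1).

*The correction.* Let $\kappa=\theta/(2r^2)$. By the claim, for large $n$ and each $j<r$ there is a $\psi_j$ with $|\psi_j|\le\kappa$ and

$$\Big\|\int(\varphi'_j+\psi_j)v_n-\int_{E_j}v_{n_0}\Big\|\le\rho/r .$$

Set $\varphi_j=\varphi'_j+\psi_j$ for $j<r$, and $\varphi_r=\varphi'_r-\sum_{j<r}\psi_j$. These functions add up to 1 and are at least $\beta=\theta/(2r)$.

The $\psi_j$ change the integrals of $g_n$ by at most $r\kappa B\le\rho$ in total. So the terms $j<r$ in the statement add up to at most $7\rho$. By (1) and the triangle inequality, the term $j=r$ is at most $8\rho$. □

**3.3. The number of layers.**

PROOF OF THEOREM 3. Suppose that the theorem fails for some $p$ and $\delta\le1$. Then for every $n$ there is a list $L_n$, with a schedule $S_n$ of height $H_n$, such that

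$$\mathrm{Opt}_n(L_n)>H_n+\delta. \tag{2}$$

Number the lanes $1,\dots,p$, and keep each item in the lane that it occupies in $S_n$. The pattern of a level is the set of lanes occupied there. We pass to subsequences freely.

*Step 1: splitting the lanes.* We may assume that the measure of the set of levels with any given pattern is bounded or tends to infinity. In the second case, call the pattern *long*.

Replace each lane by two twins. The first receives the items that meet a level with a long pattern, and the second receives the others. Only first twins are occupied at such a level, so its new pattern is also long. Therefore every item in a first twin meets a level with a long pattern, while the total height in the second twins is bounded.

Consider a plan for the new lanes that uses only patterns occurring in $S_n$. Merging the twins turns it into a plan for the old lanes, without increasing the overflow. We may thus work with the $2p$ new lanes. We may also assume that the same patterns occur in every $S_n$.

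*Step 2: choosing the template.* By Lemma 5, we may assume that each lane is fluid or clustered. Every fluid lane is a first twin. In each clustered lane, fix classes for $\gamma=\delta/(16p)$, and number all these classes $1,\dots,d$.

Define $f_n(y)\in\mathbb R^d$ as follows. Its coordinate $u$ is $1/h$ if an item of class $u$ and height $h$ occupies level $y$ in $S_n$, and is 0 otherwise. Each item of class $u$ thus contributes exactly 1 to the integral of this coordinate.

For each of the at most $4^p$ occurring patterns in turn, apply Lemma 7 to the set of levels with that pattern, with $\xi=\delta/4^{p+1}$. Fix an index $n_0$ in the final subsequence. Cut $S_{n_0}$ at the bottom and top of every item. This gives layers $E_1,\dots,E_r$ with patterns $C_1,\dots,C_r$, which we call the *template*. From now on, $r$ is fixed and $n\to\infty$.

*Step 3: pouring $L_n$ into the template.* For each $j$, Lemma 7 gives a function $\varphi_j$ on the levels of $S_n$ with pattern $C_j$. Extend it by zero. The plan with patterns $C_j$ and thicknesses $t_j=\int\varphi_j$ has height $H_n$.

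Let an item of height $h$ occupy the interval $I$ in $S_n$. Give each column $b$ of its lane the fraction

$$\frac1h\sum_{j\in b}\int_I\varphi_j$$

of this item. These fractions add up to 1, and the load of every column equals its capacity.

The count $c_{ub}$ of class $u$ in column $b$ is coordinate $u$ of $\sum_{j\in b}\int\varphi_jf_n$. The same coordinate of $\sum_{j\in b}\int_{E_j}f_{n_0}$ is an integer, because a column of the template consists of whole items. Hence the integers $k_{ub}$ nearest to the $c_{ub}$ satisfy

$$\sum_{u,b}|k_{ub}-c_{ub}|\le4^p\xi=\delta/4. \tag{3}$$

*Step 4: rounding.* By (3), $\sum_bk_{ub}$ is the number of items in class $u$. Apply Lemma 3 to each class, with $h$ its center. The terms $\Delta$ involve at most $4rd$ items, so within one lane they add up to at most $\gamma+o(1)$. The total overflow in the clustered lanes is thus at most

$$\delta/4+2p\cdot2\gamma+o(1)=\delta/2+o(1).$$

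Now consider a column in a fluid lane. In the template it contains a whole item, and hence a layer $j$ with a long pattern. On the levels of $S_n$ with this pattern, $\varphi_j$ is bounded below by a positive constant. So the capacity of the column tends to infinity. For large $n$, Lemma 6 applies to each fluid lane with $\eta=\delta/(16pr)$. The total overflow in these lanes is at most $2p\cdot2r\eta=\delta/4$.

By Lemma 1, $\mathrm{Opt}_r(L_n)\le H_n+\delta$ for all large $n$ in the subsequence. This contradicts (2) once $n\ge r$. □

PROOF OF THEOREM 1 AND COROLLARY 1. For Theorem 1, use the lanes of Lemma 2. For the corollary, the lanes are the nonempty sets of processors, the patterns are the families of disjoint sets, and times are divided by $p_{\max}$. In both cases $p$ is bounded. Choose $K\ge\max(p,2/\delta)$ for which Theorem 3 holds with error $\delta/2$, and apply Lemma 4. □

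## 4. The exact problem.

We reduce a counter machine to an automaton with two pebbles, the automaton to the tiling of a box, and the tiling to strip-packing.

**4.1. Walkers.** A *walker* is a directed graph on a vertex set $V_0\cup V_1$. Each arc $e$ has a *displacement* $d(e)\in\mathbb Z^D$ and a *cargo* $c(e)\in\{0,1,2\}$. We require the following.

(W1) Each arc has one endpoint in $V_0$ and one in $V_1$. No two arcs have the same set of endpoints.

(W2) At each vertex, all entering arcs have the same displacement, and so do all leaving arcs.

(W3) There are vertices $\alpha,\omega\in V_0$, each incident with a single arc, of cargo 2. The arc at $\alpha$ leaves it and is the only arc entering its head. The arc at $\omega$ enters it and is the only arc leaving its tail. Every other vertex is *inner*: it has both entering and leaving arcs.

Put $z(e)=(1,d(e))$ if $e$ leaves $V_0$, and $z(e)=(-1,d(e))$ otherwise. Along a walk $e_1,\dots,e_T$ from $\alpha$ to $\omega$, the *place* after step $t$ is

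$$z_t=z(e_1)+\dots+z(e_t)\in\{0,1\}\times\mathbb Z^D.$$

Its first coordinate is the *track*, and the others form the *position*.

There are two pebbles, of which the walker holds $c(e_t)$ during step $t$. Between steps $t$ and $t+1$, it puts down or takes up the difference at $z_t$. The walk is a *run* if the pebbles to be taken are always there. A run is *tidy* if $z_T=0$ and no track ever holds two pebbles.

Reversing all arcs gives another walker and negates the first coordinate of each $z(e)$. A run of the reversed walker, read backwards, is a run of the original. Indeed, the positions are merely reflected, and no pebble is on the ground at either end.

LEMMA 8. *Let $S$ be a PSPACE-complete set of positive integers. From $X$ one can compute in polynomial time an integer $T$ and a walker, which is fixed except for one displacement, with the following properties. If $X\in S$, there is a tidy run of exactly $T$ steps. If $X\notin S$, there is no run.*

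PROOF. Store the two halves of a Turing machine tape as integers. This standard simulation (see Fischer et al. 1968) gives a deterministic machine with a fixed number $D$ of counters that decides $S$ in $2^{\mathrm{poly}(\log X)}$ steps. It starts with $X$ in the first counter, and it can increment a counter, decrement a positive counter, and branch on whether a counter is zero.

We simulate it by a nondeterministic flowchart. The instructions are moves, and $\mathrm{put}_y$ and $\mathrm{take}_y$, which act on one pebble on track $y$. The flowchart begins with $\mathrm{put}_1$, which marks the origin, and a move by $(X,0,\dots,0)$. The position now represents the counters, and increments and decrements are unit moves.

To branch on counter $i$, guess the outcome and proceed as follows.

(a) Execute $\mathrm{put}_0$, leaving a bookmark.

(b) If the guess is "positive," decrease coordinate $i$ one or more times.

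(c) Make any number of unit moves in the other coordinates, and then execute $\mathrm{take}_1$ and $\mathrm{put}_1$.

(d) Make any number of unit moves, and then execute $\mathrm{take}_0$.

Step (c) can succeed exactly when the guess is correct, and Step (d) restores the position. On rejection, the flowchart loops forever. On acceptance, it makes any number of unit or null moves, executes $\mathrm{take}_1$, and stops.

Thus it can stop only if $X\in S$. In that case it can stop at the origin after $2^{\mathrm{poly}(\log X)}$ instructions, and the null moves let us prescribe their exact number. The number of pebbles in hand depends only on the current node.

Delete unreachable nodes, and put the others in $V_0$. Replace each instruction by a path of four arcs through three new vertices, with its displacement on the second arc. Change the cargo at the first new vertex for an action on track 1, and at the second for an action on track 0. Conditions (W1)–(W3) hold. □

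**4.2. From walkers to tiles.** We define tiles and a box whose sides are integer vectors. Let $\mathbf 1_s$ be the unit vector indexed by the vertex $s$.

| | width | height |
|---|---|---|
| arc $e=(s,s')$ | $(1+c(e),\,1,\,-\mathbf 1_s-\mathbf 1_{s'})$ | $h(e)=(1,z(e))$ |
| vertex $s$ | $(1,\,0,\,\mathbf 1_s)$ | $h(\text{entering arc})+h(\text{leaving arc})$ |
| pebble | $(1,\,0,\,0)$ | $(1,0)$ |
| box | $W=(5,\,1,\,0)$ | $H=(T,0)$ |

The height of a vertex is well defined by (W2). The missing term is omitted for $\alpha$ and $\omega$.

Read each vector as an integer in base $10MF$, most significant digit first. Here $M$ bounds the absolute values of the coordinates of the tiles, and $F$ is the first coordinate of the box. Widths and heights are treated separately, so the widths do not depend on $X$.

Each tile has a positive value, at least $4/5$ of that of $(1,0,\dots,0)$. A sum of tile sides that does not exceed the side of the box therefore has at most $2F$ terms, and its coordinates are at most $2MF$ in absolute value. Consequently, *among these sums and the side of the box, equality as integers implies equality as vectors.* In particular:

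$(*)$ A family of tiles has total width $W$ if and only if it consists of one arc $e$, its two endpoints, and $2-c(e)$ pebbles.

A *weak tiling* gives finitely many copies of the tiles intervals of levels in $[0,H)$, with lengths equal to their heights, so that the widths at every level add up to $W$.

LEMMA 9. *If there is a tidy run of $T$ steps, then copies of the tiles tile the box. If there is a weak tiling, then there is a run.*

PROOF. Let a tidy run have vertices $s_0,\dots,s_T$, and let $y_t$ be the level $(t,z_t)$. Place the arc $e_t$ between $y_{t-1}$ and $y_t$. Place the vertex $s_t$ between $y_{t-1}$ and $y_{t+1}$, truncated at both ends of the run. A pebble put down after step $t$ and taken after step $t'$ has $z_t=z_{t'}$, so a stack of $t'-t$ pebble tiles reaches exactly from $y_t$ to $y_{t'}$.

At each level, arrange the tiles from left to right in this order: the pebble on track 0 if any, the vertex in $V_1$, the arc, the vertex in $V_0$, and the pebble on track 1 if any. By $(*)$ they fill the width. In the middle of a tile of $V_1$ the walker is on track 1, so nothing changes to the left of that tile. Symmetrically, nothing changes to the right of a tile of $V_0$. Every tile thus keeps its abscissa, and we have a tiling.

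Conversely, take a weak tiling. By $(*)$, its arc tiles form a sequence from bottom to top. A *visit* to a vertex $s$ is a maximal interval of this sequence whose arcs are all incident with $s$. Tiles of type $s$ cover exactly the levels of these visits, one at a time. Hence the height of a visit is a multiple of the height of $s$. If $s$ is inner, the second coordinate of its height is 0. So every visit to an inner vertex is *balanced*: it has as many entering as leaving arcs.

Let the sequence begin with exactly $k$ copies of an arc $e_1$. For one endpoint of $e_1$, these copies form a whole visit, which is unbalanced. That endpoint is $\alpha$ or $\omega$. Negating the second coordinate of all heights gives the vectors of the reversed walker, so we may assume that it is $\alpha$.

Suppose inductively that the sequence begins with $e_1^k\cdots e_j^k$, where $e_i=(s_{i-1},s_i)$ and $s_j$ is inner. Suppose also that $e_j^k$ ends a visit to $s_{j-1}$ and begins a visit to $s_j$. The latter visit is not yet balanced. So there is a next arc $e$, which joins $s_j$ to a vertex $s\ne s_{j-1}$ and begins a visit to $s$.

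By (W3), $s\ne\alpha$. If $s=\omega$, we set $e_{j+1}=e$ and stop. Otherwise $s$ is inner. Let $e$ be repeated exactly $k'$ times. The visit to $s$ must continue with a different arc, which by (W1) is not incident with $s_j$. The visit to $s_j$ is therefore $e_j^ke^{k'}$. Balance forces $e$ to leave $s_j$ and $k'=k$, and the induction continues. Since the sequence is finite, we obtain a walk from $\alpha$ to $\omega$.

It remains to check the pebbles. Whenever a tile begins at a positive level, another ends there. So every such level is a sum of tile heights, and corresponds to a unique vector. Call the coordinates after the first the *place* of the level. The bottom and top of a pebble tile have the same place.

The change from $e_j$ to $e_{j+1}$ occurs at level $k(j,z_j)$. By $(*)$, the number of pebble tiles present with place $kz_j$ changes there by $c(e_j)-c(e_{j+1})$, and the numbers for other places do not change. Between changes of arc, all these numbers are constant. They start at zero and are never negative, so the walk is a run. □

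**4.3. From tiles to lists.** We must now fix the multiplicities without knowing how often each tile is used.

Let the tiles have integer sizes $w_i\times h_i$, and multiply $W$ and all the $w_i$ by 3. Put

$$Z=3W,\qquad U=6Z,\qquad N=5H,\qquad H^*=2H+2+N\sum_ih_i .$$

The list $L$, for a strip of width $U$, contains:

- $N$ copies of each tile $i$, and $Nh_i$ *complements* of size $(Z-w_i)\times1$;
- $H$ rectangles of size $(Z+W)\times1$;
- $5(H+N\sum_ih_i)$ *blanks* of size $Z\times1$;
- one copy of each of the four *frame* rectangles

$$P=1\times(H+1),\quad P'=(U-W-1)\times(H+1),\quad Q=(U-1)\times1,\quad Q'=(W+1)\times1 .$$

Its total area is $UH^*$.

LEMMA 10. *The tiling given by Lemma 9 yields a packing of $L$ of height $H^*$. Any packing of $L$ of height at most $H^*$ yields a weak tiling.*

PROOF. Arrange the frame as a pinwheel, with $P$ on the left, $Q$ below, $P'$ on the right and $Q'$ above. It fills a $U\times(H+2)$ rectangle except for a $W\times H$ hole, where we put the tiling. Suppose that this uses $x_i$ copies of tile $i$. By $(*)$, $x_i\le N$.

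Each unused tile $i$ fills a shelf of height $h_i$, together with $h_i$ complements and $5h_i$ blanks. This leaves $x_ih_i$ complements of type $i$. For each unit row of the hole, which crosses some number $\nu\le5$ of tiles, form a new row from their $\nu$ complements, one rectangle of width $Z+W$, and $5-\nu$ blanks. This uses all the remaining complements. There are $6\sum_ix_ih_i$ blanks left, and they form full rows. Nothing is wasted, so the height is $H^*$.

Conversely, in a packing of height at most $H^*$, the widths at every level add up to $U$. Modulo 3, the widths of $P$ and $Q'$ are 1, those of $P'$ and $Q$ are $-1$, and all others are 0. Also, $Q$ is too wide to share a level with $P'$ or $Q'$. So a level that meets the frame meets it in $\{P,Q\}$, $\{P,P'\}$ or $\{Q',P'\}$.

It follows that the levels common to $P$ and $P'$ form an interval $I$ of length $H$. The levels of $Q$ adjoin $I$ on one side, and those of $Q'$ on the other. These adjoining levels are completely filled by the frame, so any other rectangle that meets $I$ lies within $I$. At each level of $I$, these other rectangles have total width $W$. They are tiles, because complements, blanks and rectangles of width $Z+W$ are all wider than $W$. Hence they form a weak tiling. □

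PROOF OF THEOREM 2. By Lemmas 8–10, $L$ has a packing of height at most $H^*$ if and only if $X\in S$. The list is computable in polynomial time. Its number of types, its widths and the integer $U$ do not depend on $X$. Dividing widths by $U$ and heights by the largest height proves the hardness in (i), with $\varepsilon'=1/U$.

For membership in PSPACE, scale the heights to integers. Some optimal packing has integer ordinates and uses the lanes of Lemma 2. A nondeterministic machine can guess it level by level, storing only the current level, the unused multiplicities, and the at most $1/\varepsilon'$ rectangles that cross this level. Nondeterministic polynomial space equals PSPACE (Savitch 1970).

For (ii), exchange widths and heights in $L$, and use a strip of width $H^*$. All heights are now integers at most $U$, so the optimum is an integer. It is $U$ if $X\in S$, and at least $U+1$ otherwise. Divide widths by $H^*$ and heights by $U$, and take $\delta_0=1/(3U)$. □

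## 5. Remarks.

The main question left open is the size of $K$ in Theorem 3. The proof does not control the number of layers in the template, and we do not even know that $K$ is bounded by a computable function of $p$ and $1/\delta$. One can avoid choosing $K$ by letting it grow with the input, slowly enough that $g(p,K)=O(|L|)$. For fixed $m$ and $\varepsilon'$, this gives one explicit polynomial-time algorithm whose additive error tends to 0 as $|L|\to\infty$, at a rate that we cannot estimate.

The converse directions of Lemmas 9 and 10 use only the total width at each level. The hardness in Theorem 2(i) therefore also holds for parallel tasks on a fixed number of processors, with no contiguity requirement.

Finally, the packings of Theorem 1 need not be obtainable by guillotine cuts, unlike those of Kenyon and Rémila. It would be interesting to know whether the best guillotine packing of a few and wide list can also be approached within any additive $\delta$.
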